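# Ammunition Rationing Without a Computer

Claude

*Autonomous unpublished manuscript*

**Abstract**

You face an endless stream of enemy aircraft with u units of infinitely divisible ammunition. A shot of size v misses with probability $q^v$, $0<q<1$, and the first miss is fatal. Let K(u) be an opening shot that maximizes the expected number of hits. Shepp, Simons and Yao refuted Weber's conjecture that K is nondecreasing. They used computer algebra to show that K decreases on an interval, and floating-point calculation to show that it has a downward jump. We prove both facts by hand, starting from a pair of additive recursions. The same argument shows that there are infinitely many downward jumps.

Short title: Ammunition Rationing

Key Words: Optimal allocation, fighter problem, Weber's conjecture

## 1. Introduction and summary.

A defender with u units of ammunition meets enemy aircraft one at a time, with no time limit. He assigns a real amount $x_j\ge0$ to the j-th aircraft and destroys it with probability $1-q^{x_j}$. If he fails, he is killed. A change of units makes $q=e^{-1}$, and the expected number of aircraft destroyed is then

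$$R(x)=\sum_{n=1}^\infty\prod_{j=1}^n(1-e^{-x_j}). \tag{1}$$

An *optimal point* for u is a maximizer of R over

$$D(u)=\{(x_1,x_2,\dots):x_j\ge0,\ x_1+x_2+\cdots=u\}.$$

A *version* of the rationing function K assigns to each $u>0$ the first component of some optimal point for u.

Weber (1985) found that the optimal first shot can fall as u rises when ammunition is discrete. He conjectured that this cannot happen when it is continuous. Shepp, Simons and Yao (1991), cited below as SSY, disproved the conjecture in two ways. They showed that K decreases on an interval, by a symbolic computation involving polynomials of degree 62 with some coefficients over 40 digits long. They also showed that K jumps downward, subject to the sign of a derivative that they evaluated in floating-point arithmetic.

We know of no later proof. Bartroff, Goldstein, Rinott and Samuel-Cahn (2010) and Bartroff and Samuel-Cahn (2011), who study finite-horizon analogues, both quote the counterexample from SSY.

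We prove the following.

**Theorem.** *Optimal points exist for every* $u>0$, *and every version of* K *has these properties.*

(i) *There are* $u_0>0$ *and* $\epsilon>0$ *such that the optimal point is unique for* $0<u<u_0+\epsilon$, K *is strictly increasing on* $(0,u_0]$, *and* $K'(u)<0$ *for* $u_0<u<u_0+\epsilon$.

(ii) *The set* J *of those* $u>0$ *at which* K(u) *has more than one possible value is nonempty and unbounded. One has* $K(u-)>K(u+)$ *at each* $u\in J$, *and* K *is continuous elsewhere.*

The point $u_0\doteq11.68$ is the one found by SSY. The unboundedness of J was suggested by their numerical work but not proved there.

The argument runs as follows.

(a) When an optimal point is read backward from its last shot, the first-order conditions become

$$d_{k+1}=d_k+1/w_k,\qquad w_{k+1}=w_k+1-1/d_{k+1},$$

with $w_0=1$ and a single parameter $d_0=s$.

(b) With n shots, the opening shot is $\log(1+d_0+\cdots+d_{n-1})$, and the total expenditure has s-derivative $d_nw_n'$. So only the derivatives $d_k'$ and $w_k'$ need to be estimated.

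(c) At $s=0$ one has $d_3'=-4/9$, and $d_k'$ cannot rise while $w_k'\ge0$. These negative terms soon make the opening shot decrease, which gives (i). Because $\sum d_k^{-2}$ diverges, they eventually make the total expenditure decrease too, which gives (ii).

We keep the framework of SSY: the compactness argument, the parametrization by the last shot, the use of the amount held back to detect jumps, and the choice of derivatives to examine. What is new is the use of the form (a), the estimates that replace both machine computations, and the shorter deduction of the jumps. Everything needed is proved below.

## 2. Results on optimal points.

Write $x=(x_1,y)$, and call $y=(x_2,x_3,\dots)$ the *tail* of x. From (1),

$$R(x_1,y)=(1-e^{-x_1})\{1+R(y)\}. \tag{2}$$

The first two lemmas are standard and appear in similar form in SSY.

**Lemma 1.** *Let* $u>0$.

(i) *Optimal points for* u *exist, and they have* $x_1>0$.

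(ii) *If* $x_1$ *is the first component of an optimal point for* u, *then* $(x_1,y)$ *is optimal for* u *if and only if* y *is optimal for* $u-x_1$.

(iii) *If* $u_m\to u$ *and* $K(u_m)\to k$, *then* k *is the first component of an optimal point for* u.

*Proof.* The set $B(b)=\{x:x_j\ge0,\ \sum x_j\le b\}$ is compact under coordinatewise convergence. On it the n-th term of (1) is at most $(1-e^{-b})^n$, so R is continuous there and attains its maximum. By (2), R is strictly increasing in $x_1$ and vanishes when $x_1=0$. Hence the maximizers over B(u) are exactly the optimal points for u, and (i) follows. Part (ii) is immediate from (2).

For (iii), take optimal points $x^m$ for $u_m$ with first components $K(u_m)$, and pass to a subsequence converging to some $x\in B(u)$. For any $z\in D(u)$ we have $R(x^m)\ge R(u_mz/u)$. In the limit $R(x)\ge R(z)$, so x is optimal for u. □

The next lemma says that the amount *held back*, $u-x_1$, is monotone. For finite-horizon counterparts, see Samuel (1970) and Theorem 4.2 of Bartroff et al. (2010).

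**Lemma 2.** *If* $0<u<v$, *and optimal points for* u *and* v *hold back* a *and* b *respectively, then* $a\le b$.

*Proof.* Suppose $b<a$. Then either amount can be held back from either stock. With $W(t)=1+\max_{D(t)}R$, optimality and (2) give

$$(1-e^{a-u})W(a)\ge(1-e^{b-u})W(b),\qquad(1-e^{b-v})W(b)\ge(1-e^{a-v})W(a).$$

Multiplying and simplifying yields $(e^a-e^b)(e^{-v}-e^{-u})\ge0$, which is false. □

**Corollary 2.1.** *For any version of* K, *the function* $H(u)=u-K(u)$ *is nondecreasing. Its limits* $H(u-)$ *and* $H(u+)$ *are the least and greatest amounts held back by optimal points for* u. *Thus* K *jumps downward on* J *and is continuous elsewhere.*

*Proof.* By Lemma 2, H is nondecreasing and every such amount lies in $[H(u-),H(u+)]$. By Lemma 1(iii), both endpoints occur. □

We now describe the candidates for optimal points. For $0\le s\le1$, put $d_0=s$, $w_0=1$, and

$$d_{k+1}=d_k+\frac1{w_k},\qquad w_{k+1}=w_k+1-\frac1{d_{k+1}},\qquad k\ge0. \tag{3}$$

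Then $d_1=1+s$, $w_1=(1+2s)/(1+s)\ge1$ and $d_2=2+2s^2/(1+2s)$. By induction,

$$d_k\ge2\quad(k\ge2),\qquad w_k\ge(k+1)/2\quad(k\ge0). \tag{4}$$

In particular, all these functions are smooth on $[0,1]$. Differentiating (3) in s gives

$$d_{k+1}'=d_k'-\frac{w_k'}{w_k^2},\qquad w_{k+1}'=w_k'+\frac{d_{k+1}'}{d_{k+1}^2}. \tag{5}$$

For $n\ge1$, define

$$f_n=\log(w_{n-1}d_n),\qquad X_n=(f_n,\dots,f_1,0,0,\dots),\qquad U_n=f_1+\cdots+f_n.$$

These are the candidates of SSY, whose parameter is $t=f_1=\log(1+s)$.

**Lemma 3.** *For* $n\ge1$,

$$e^{f_n}=1+w_{n-1}d_{n-1}=1+d_0+\cdots+d_{n-1}, \tag{6}$$

$$U_n'=d_nw_n'. \tag{7}$$

*In particular,* $f_n\ge\log2$ *for* $n\ge2$. *Moreover,* $w_n=1+R(X_n)$ *and* $X_{n+1}(0)=X_n(1)$.

*Proof.* By (3), $w_kd_{k+1}=1+w_kd_k$, and so

$$w_{k+1}d_{k+1}=w_kd_{k+1}+d_{k+1}-1=w_kd_k+d_{k+1}.$$

This gives (6). By (3) and (5),

$$f_{k+1}'=\frac{w_k'}{w_k}+\frac{d_{k+1}'}{d_{k+1}}=(d_{k+1}-d_k)w_k'+d_{k+1}(w_{k+1}'-w_k')=d_{k+1}w_{k+1}'-d_kw_k',$$

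which sums to (7). Next, (3) says that $w_{k+1}=1+(1-e^{-f_{k+1}})w_k$, so $w_n=1+R(X_n)$ by (2). Finally, $s=0$ gives $f_1=0$ and $(d_1,w_1)=(1,1)$, which is the starting pair for $s=1$. □

**Proposition 1.** *Every optimal point for* $u>0$ *equals* $X_n(s)$ *for some* $n\ge1$ *and* $0<s\le1$.

*Proof.* Let x be optimal. Iterating (2) shows that

$$\partial_jR(x)=e^{-x_j}\{1+R(x_{j+1},x_{j+2},\dots)\}\prod_{i<j}(1-e^{-x_i}).$$

If $x_j>0$, ammunition can be moved from place j to any other place i, so $\partial_jR\ge\partial_iR$. Now $\partial_1R>0$, while $\partial_jR\le e^u(1-e^{-u})^{j-1}\to0$. Also $\partial_jR=0$ if an earlier component vanishes. Therefore $x=(t_n,\dots,t_1,0,\dots)$ for some n, with every $t_k>0$, and the first n partial derivatives are equal.

Set $w_0=1$ and, for $1\le k\le n$,

$$w_k=1+R(t_k,\dots,t_1,0,\dots),\qquad d_k=e^{t_k}/w_{k-1}.$$

We check that these numbers obey (3). By (2),

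$$w_k=1+(1-e^{-t_k})w_{k-1}=w_{k-1}+1-1/d_k.$$

For $1\le k<n$, equality of the derivatives at the places of $t_{k+1}$ and $t_k$ reads $1/d_{k+1}=(1-e^{-t_{k+1}})/d_k$. This is $d_k=d_{k+1}-1/w_k$. Lastly, comparing $t_1$ with the zero that follows it gives $e^{-t_1}\ge1-e^{-t_1}$. So $d_1=e^{t_1}=1+s$ with $0<s\le1$. Thus (3) holds, and $t_k=f_k(s)$ for each k. □

## 3. Calculations and discussion.

The only values we need come from three steps of (3) and (5) at $s=0$.

| k | $d_k$ | $w_k$ | $d_k'$ | $w_k'$ |
|---|---|---|---|---|
| 0 | 0 | 1 | 1 | 0 |
| 1 | 1 | 1 | 1 | 1 |
| 2 | 2 | 3/2 | 0 | 1 |
| 3 | 8/3 | 17/8 | −4/9 | 15/16 |

TABLE 1

### 3a. Showing that K rises and then falls.

**Lemma 4.** *On* $[0,1]$, *one has* $f_n'>0$ *for* $n\le6$ *and* $U_n'>0$ *for* $n\le7$. *However,* $f_7'(0)<0$.

*Proof.* We have $d_0'=d_1'=1$, $w_1'=(1+s)^{-2}\le1$, and hence $c:=d_2'\ge0$. By (6), $f_1',f_2',f_3'>0$.

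Suppose $f_1',\dots,f_k'>0$, where $3\le k\le6$. By (7), $w_1',\dots,w_k'>0$. So (5) gives $d_j'\le c$ for $2\le j\le k$. With (4), it then gives $w_j'\le1+(j-1)c/4\le1+c$ for $1\le j<k$. Consequently

$$d_k'=c-\sum_{j=2}^{k-1}\frac{w_j'}{w_j^2}\ge c-(1+c)S_k,\qquad\text{where } S_k=\sum_{j=2}^{k-1}\frac4{(j+1)^2}.$$

The sums $S_3,\dots,S_6$ are $\frac{400}{900},\frac{625}{900},\frac{769}{900},\frac{869}{900}$. Each is less than 1, so $d_k'\ge-S_k$. If $k\le5$, (6) now gives

$$(e^{f_{k+1}})'=2+c+d_3'+\cdots+d_k'\ge2-(S_3+S_4+S_5)=2-\tfrac{1794}{900}>0,$$

and the induction continues. Thus $f_1',\dots,f_6'>0$ and $d_6'>-1$. It follows that $(e^{f_7})'=(e^{f_6})'+d_6'>-1$, and so $f_7'>-\frac12$. Since $f_1'\ge\frac12$, we obtain $U_7'>0$ as well.

At $s=0$, Table 1 and (5) give $d_4'=-\frac49-\frac{60}{289}<-\frac35$. Also $d_6'<d_5'<d_4'$, because $w_4',w_5'>0$. Therefore

$$(e^{f_7})'(0)<1+1+0-\tfrac49-\tfrac95<0.\qquad\square$$

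*Proof of part* (i) *of the Theorem.* Put $u_0=U_6(1)=U_7(0)$. By Lemmas 3 and 4, the functions $U_1,\dots,U_7$ map $(0,1]$ increasingly onto consecutive disjoint intervals, starting from 0. For $n\ge8$,

$$U_n(s)\ge U_7(s)+\log2\ge u_0+\log2.$$

So for $0<u<u_0+\log2$, Proposition 1 leaves only one candidate. It must be the optimal point, and $K(U_n(s))=f_n(s)$ throughout this range.

The first six pieces of K are strictly increasing, and they join continuously because $f_{n+1}(0)=f_n(1)$. On the seventh piece, $K'(U_7(s))=f_7'(s)/U_7'(s)$, which is negative for small $s>0$. □

### 3b. Showing that K has downward jumps.

The next lemma replaces the floating-point calculation of SSY. Its proof uses a divergent-series argument familiar from Sturm–Liouville oscillation theory, whose discrete form is surveyed by Došlý (2000).

**Lemma 5.** $U_N'(0)<0$ *for some* N.

*Proof.* Work at $s=0$, and suppose there is no such N. By (7), $w_k'\ge0$ for all k. Then (5) and Table 1 give $d_k'\le-4/9$ for all $k\ge3$, and hence

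$$0\le w_n'\le1-\frac49\sum_{k=3}^n\frac1{d_k^2},\qquad n\ge3.$$

But $d_k=\sum_{j<k}1/w_j\le2(1+\log k)$ by (4). So the series diverges, a contradiction. □

*Proof of part* (ii) *of the Theorem.* By Corollary 2.1, it remains to show that J is nonempty and unbounded.

Note first that $H(0+)=0$ and that $H(u)\to\infty$ as $u\to\infty$. Indeed, each $U_n$ is bounded, so the index n in Proposition 1 tends to infinity with u, and $X_n(s)$ holds back at least $(n-2)\log2$.

Suppose J is empty. Repeated use of Lemma 1(ii) shows that every u has just one optimal point. Also H is continuous, so it takes every positive value. By Lemma 1(ii) again, every nonzero optimal point is then the tail of another optimal point. For $0<s\le1$, the only candidate with tail $X_n(s)$ is $X_{n+1}(s)$, since the last positive component determines s. We saw in Subsection 3a that $X_1(s)$ is optimal. By induction, every $X_n(s)$ is optimal.

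Uniqueness now makes $U_N$ one-to-one on $(0,1]$, and hence monotone on $[0,1]$. It is increasing, because $U_N(1)=U_{N+1}(0)>U_N(0)$. This contradicts Lemma 5, so J is nonempty.

Finally, we show that each jump forces a later one. Let $v\in J$, and suppose that some optimal point with first component $x_1$ holds back exactly v. For every optimal point y for v, the point $(x_1,y)$ is optimal, and so has the form $X_{n+1}(s)$ with $n\ge1$. By Lemma 3,

$$\frac{e^{y_1}-1}{e^{x_1}-1}=\frac{w_nd_n-d_n}{w_nd_n}=\frac{R(y)}{1+R(y)}.$$

The right side is the same for all such y. Thus $y_1$ is unique, contrary to $v\in J$. Hence no optimal point holds back v.

Put $u=\sup\{t>0:H(t)<v\}$. Then $H(u-)\le v\le H(u+)$, and both inequalities are strict by Corollary 2.1. So $u\in J$. Moreover, $u-H(u+)$ is the first component of an optimal point with a nonzero tail, so it is at least $\log2$. Therefore $u>v+\log2$, and J is unbounded. □

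The argument does not locate the jumps. The computations of SSY indicate that $N=27$ is the first index that works in Lemma 5, and that from there on K jumps once each time the number of shots increases. We have not proved these finer numerical observations, and the Theorem does not depend on them.
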